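# A Short Proof of the Risk Comparison for the Weighted Norm Minimum Variance Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract:** Theorem 1 of Yen (2012) compares the realized risk of an $l_1$ and squared $l_2$ penalized portfolio with that of the sample global minimum variance portfolio and of the $1/N$ rule. It assumes independent Gaussian returns, $N/n\to\rho\in(0,1)$, bounded gross exposure, and a maximum ratio of portfolio variances (MRPV) condition on every large active set that can occur. I give a short proof, which compares the penalized portfolio with one nonrandom portfolio and uses only chi-square concentration. I make explicit one normalization, which is automatic under full investment and cannot be omitted. I also study the weaker hypothesis that MRPV holds only on the active sets that are likely to occur. It suffices when the benchmark variance is at least of order $n^{-1/6}$, and a counterexample shows that it does not suffice in general.

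**KEYWORDS:** Weighted norm portfolio; Realized risk; Gross exposure; Active set.

**JEL Codes:** C13, C58, G11.

## 1 Introduction

A minimum variance portfolio (mvp) is chosen with an estimated covariance matrix, but its holder bears the risk determined by the true one. When the number of assets $N$ is proportional to the sample size $n$, the resulting loss does not vanish (El Karoui, 2009). Yen (2012, Chapter 1) responds by penalizing the $l_1$ and squared $l_2$ norms of the weights. The main theorem there gives conditions under which this portfolio is, with probability tending to one, less risky than the sample global minimum variance portfolio (gmvp) or the $1/N$ portfolio. A journal version appeared as Yen (2016), of which I have seen only the abstract. All comparisons below refer to the thesis.

The argument in the thesis starts from a closed form for the penalized weights on a given active set. It then uses a matrix perturbation inequality, the limits of extreme sample eigenvalues, incomplete gamma estimates and inverse Wishart distributions, and finally sums over the realizations of the active set. I know of no shorter earlier proof.

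In this paper I avoid analyzing the selected active set. The penalized portfolio has a smaller objective value than every competitor, so one may fix the competitor in advance. I take the best portfolio on a nonrandom set of about $\log n$ assets. Its penalty and its estimation error are negligible, and the MRPV condition bounds its variance. It remains to show that the sample gmvp loses a constant factor, which takes one application of the Cauchy–Schwarz inequality.

The tools come from earlier work. The closest is Fan, Zhang, and Yu (2012), who, following Jagannathan and Ma (2003), bound the error in a portfolio's variance by its squared gross exposure times the largest entrywise covariance error. Lemma 1 is their argument in penalized form; see also Greenshtein and Ritov (2004). The regression form of the sample gmvp is used by Kempf and Memmel (2006). Sharper results than Lemma 2 are in Kan and Smith (2008) and El Karoui (2009), but are not needed. Lemma 3 solves a restricted problem and then checks the remaining optimality conditions, as in Wainwright (2009).

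The short proof also shows how demanding it is to impose MRPV on all possible active sets. I therefore add a separate analysis in which it is imposed only on the likely ones. The proof of the main theorem does not depend on that analysis.

Section 2 sets up the problem and states three lemmas. Section 3 contains the theorems, and Section 4 concludes. The complete proof of the main theorem is in Appendices 5.1 to 5.4.

## 2 Methodology

### 2.1 The Optimization Problem

Let $R_1,\dots,R_n$ be independent $\mathcal N(\mu,\Sigma)$ vectors in $\mathbb R^N$ with sample covariance matrix $\hat\Sigma$. Write
$$V(w)=w^{\mathsf T}\Sigma w,\qquad \hat V(w)=w^{\mathsf T}\hat\Sigma w,\qquad r=\sqrt{(\log N)/n}.$$
A portfolio is *feasible* if $Aw=u$, where $A$ is $k\times N$. The weighted norm mvp and the sample gmvp are
$$\hat w=\arg\min_{Aw=u}\Big\{\hat V(w)+\lambda\|w\|_1+\lambda\|w\|_2^2\Big\},\qquad \hat w_{un}=\arg\min_{Aw=u}\hat V(w).\tag{1}$$
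Their realized risks are $V(\hat w)$ and $V(\hat w_{un})$. The *active set* $\hat S$ is the support of $\hat w$.

If $S$ contains the support of a feasible portfolio, let $w_S$ minimize $V$ among feasible portfolios supported in $S$, and put $\sigma_S^2=V(w_S)$. For $S=\{1,\dots,N\}$ write $w_{un}$ and $\sigma_{un}^2$. Finally, $\sigma^2_{1/N}=V(\mathbf 1/N)$.

### 2.2 Basic Settings

All constants are positive and independent of $n$. "With high probability" means with probability tending to one. The following conditions are assumed throughout.

**Condition 1** *The eigenvalues of $\Sigma$ are at least $\phi$, and its diagonal entries are at most $K$.*

**Condition 2** *$A$ and $u$ are nonrandom and $k$ is fixed. Feasible portfolios exist, and each satisfies $\|w\|_1\ge c$.*

**Condition 3** *The penalty $\lambda>0$ is nonrandom and $\lambda=O(r)$.*

**Condition 4** *With high probability, $\|\hat w\|_1\le B_0$.*

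**Condition 5** *$N<n$ and $N/n\to\rho\in(0,1)$.*

Condition 1 is weaker than its counterpart in the thesis, which also bounds the largest eigenvalue. Condition 3 covers Yen's choice $\lambda=B_0\sqrt{2\log N/(a^{\min}n)}$, because the tail constant $a^{\min}$ is bounded below when the variances are bounded. Yen's own Condition 3, that the optimization is feasible, already follows from Condition 2.

The bound $\|w\|_1\ge c$ is the normalization mentioned in the abstract, and it is not written in the thesis. It holds with $c=1$ if $\mathbf 1^{\mathsf T}w=1$ is among the constraints. More generally, it holds whenever $u\neq0$ is fixed and the entries of $A$ are bounded. It excludes constraints that allow the whole position to shrink to zero, and Appendix 5.7 shows that the theorem can fail for those.

### 2.3 Basic Properties

Put $m=n-1$. As usual, $\hat\Sigma=X^{\mathsf T}X/m$, where $X$ has $m$ independent $\mathcal N(0,\Sigma)$ rows. Let
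$$T_S=\{h: Ah=0,\ h_i=0\text{ for }i\notin S\}.$$
The first order condition for $w_S$ is $w_S^{\mathsf T}\Sigma h=0$ for all $h\in T_S$. Uncorrelated jointly Gaussian variables are independent, so
$$Xw_S\sim\mathcal N(0,\sigma_S^2I_m)\quad\text{is independent of}\quad (Xh)_{h\in T_S}.\tag{2}$$

The first lemma bounds the risk of the weighted norm mvp from above, and the second bounds the risk of the sample gmvp from below.

**Lemma 1** *For every nonrandom sequence $S=S_n$ for which $w_S$ is defined,*
$$V(\hat w)\le(1+o_p(1))\,\sigma_S^2+O_p\big(r+r\sigma_S\sqrt{|S|}\big).$$

**Lemma 2** *$V(\hat w_{un})\ge(1+\rho-o_p(1))\,\sigma_{un}^2$.*

The third identifies the active sets that can occur.

**Lemma 3** *If $S$ is the support of a feasible portfolio, then $P(\hat S=S)>0$.*

The proofs are in Appendices 5.1 to 5.3.

## 3 An Econometric Analysis of the Realized Risk

### 3.1 Main Results

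**Definition 1** *A set $S$ is a possible active set if $P(\hat S=S)>0$. For such a set and a benchmark variance $b$, let*
$$\Delta(S,b)=\frac{\sigma_S^2-b}{\sigma_S^2}-\frac{|S|}{n}.$$

The MRPV conditions (1.17) and (1.18) of the thesis bound the limit of $\Delta$ over all possible realizations of $\hat S$ with $|S|\gg k$. As in the proof given there, I take $|S|\gg k$ to mean $|S|\to\infty$.

**Theorem 1 (Yen, 2012)** *Assume Conditions 1 to 5. Let $(S_n)$ range over the sequences of possible active sets for which $|S_n|\to\infty$ and $|S_n|/n$ converges.*

*(i) If $\limsup_n\Delta(S_n,\sigma_{un}^2)\le0$ for every such sequence, then*
$$P\big(V(\hat w)<V(\hat w_{un})\big)\to1.$$

*(ii) If $\limsup_n\Delta(S_n,\sigma_{1/N}^2)<0$ for every such sequence, then*
$$P\big(V(\hat w)<\sigma_{1/N}^2\big)\to1.$$

The proof is in Appendix 5.4. The displayed formulas in the thesis take the supremum over subsets of $\{1,\dots,N\}$ without mentioning realizability. On that reading the hypothesis is at least as strong, and Lemma 3 can be skipped.

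For the comparison with $1/N$, the thesis also assumes that $\sigma_{1/N}^2$ is at least of order $(N^{-1}\log N)^{1/2-\eta}$ for some $\eta\in(0,1/2)$. This is incompatible with a uniform bound on the largest eigenvalue, which forces $\sigma^2_{1/N}=O(1/N)$. With both assumptions in force, the second assertion of the thesis thus holds vacuously, whether or not equality is allowed in (1.18). Part (ii) uses neither assumption.

Both MRPV hypotheses can be met. For (i), take $\Sigma=I+\mathbf 1\mathbf 1^{\mathsf T}$ under full investment, so that $\sigma_S^2=1+1/|S|$. For (ii), let $\beta$ be the indicator of half of the assets, take $\Sigma=I+8\beta\beta^{\mathsf T}$, and impose $\mathbf 1^{\mathsf T}w=1$ and $\beta^{\mathsf T}w=0$. Then $\sigma_S^2\le1$ and $\sigma_{1/N}^2>2$.

### 3.2 MRPV on the Likely Active Sets

Many possible active sets have negligible probability, and one may prefer not to restrict them. The comparison set must then be found among the likely ones. The next lemma shows that a sufficiently small one exists.

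**Lemma 4** *There is a constant $D$ such that, with high probability, $S=\hat S$ satisfies*
$$|S|\le\log n\qquad\text{or}\qquad \sigma_S|S|^2\le Dn^{3/2}.\tag{3}$$

Bounds on the size of lasso active sets are known in regression (e.g., Belloni and Chernozhukov, 2013). Lemma 4 rests on Condition 4 and assumes no sparsity of the population portfolio.

**Theorem 2** *Assume Conditions 1 to 5. Let $\mathcal S_n$ be nonrandom families of possible active sets with $P(\hat S\in\mathcal S_n)\to1$, and put $\bar\Delta(b)=\limsup_n\max_{S\in\mathcal S_n}\Delta(S,b)$.*

*(i) If $\bar\Delta(\sigma_{un}^2)\le0$ and $\liminf_n n^{1/6}\sigma_{un}^2>0$, then $P(V(\hat w)<V(\hat w_{un}))\to1$.*

*(ii) If $\bar\Delta(\sigma_{1/N}^2)<0$ and $\liminf_n n^{1/6}\sigma_{1/N}^2>0$, then $P(V(\hat w)<\sigma^2_{1/N})\to1$.*

I do not claim that the exponent $1/6$ is optimal. The lower bound in (i), however, cannot be deleted.

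**Proposition 1** *Let $\rho>0$ be sufficiently small, and let $\lambda$ be a positive constant times $r$. There are problems with $\Sigma=I$ and $k=u=1$ that satisfy Conditions 1 to 5, and families with $P(\hat S\in\mathcal S_n)\to1$ and $\bar\Delta(\sigma_{un}^2)<0$, for which*
$$P\big(V(\hat w)>V(\hat w_{un})\big)\to1.$$

The proofs are in Appendices 5.5 to 5.7. By Proposition 1, the theorem of the thesis would be false if "possible realization" were understood as "likely realization". The argument there discards additive errors that tend to zero, and these can exceed the variances being compared.

## 4 Conclusion

Under Conditions 1 to 5, Yen's comparison follows from two facts. The weighted norm mvp is asymptotically no riskier than the best portfolio on a small nonrandom set of assets, while the sample gmvp exceeds the minimum variance by a constant factor. The MRPV condition supplies the small set. If it is imposed only on likely active sets, the same argument works when the benchmark variance is at least of order $n^{-1/6}$. The weakest such lower bound remains to be determined.

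## 5 Appendix

### 5.1 Proof of Lemma 1

For nonrandom $x$, $\hat V(x)$ is distributed as $V(x)\chi_m^2/m$. I use the standard bound
$$P(|\chi_m^2/m-1|\ge t)\le2e^{-mt^2/8},\qquad 0<t<1$$
(Wainwright, 2019, Example 2.11). Take $t=5\sqrt{(\log N)/m}$ and apply it to the at most $2N^2$ vectors $x=e_i\pm e_j$, each of which has $V(x)\le4K$. With high probability, $|\hat V(x)-V(x)|\le4Kt$ for all of them. By polarization,
$$\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le2Kt=O(r).\tag{4}$$
Condition 4 and the optimality of $\hat w$ now give, with high probability,
$$V(\hat w)\le\hat V(\hat w)+2KtB_0^2\le\hat V(w_S)+\lambda\|w_S\|_1+\lambda\|w_S\|_2^2+2KtB_0^2.$$
Since $w_S$ is nonrandom, $\hat V(w_S)=(1+o_p(1))\sigma_S^2$. By Condition 1,
$$\|w_S\|_2^2\le\sigma_S^2/\phi,\qquad\|w_S\|_1\le\sigma_S\sqrt{|S|/\phi}.\tag{5}$$
Substituting these bounds and $\lambda=O(r)$ proves the lemma. ∎

### 5.2 Proof of Lemma 2

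Let the $d$ columns of $U$ be a basis of $\ker A$ with $U^{\mathsf T}\Sigma U=I_d$. Note that $d\le m$ and $d/m\to\rho$. By (2), $Y=XU$ is a standard Gaussian matrix independent of $\varepsilon=Xw_{un}$.

Write $\hat w_{un}=w_{un}+U\theta$. Then $V(\hat w_{un})=\sigma_{un}^2+\|\theta\|_2^2$, and $\theta$ minimizes $\|\varepsilon+Y\theta\|_2$. Hence $Y\theta=-\Pi\varepsilon$, where $\Pi$ projects onto the column space of $Y$, and
$$\|\Pi\varepsilon\|_2^2=-\theta^{\mathsf T}Y^{\mathsf T}\varepsilon\le\|\theta\|_2\,\|Y^{\mathsf T}\varepsilon\|_2.$$
Given $Y$, the left side is distributed as $\sigma_{un}^2\chi_d^2$. Given $\varepsilon$, $\|Y^{\mathsf T}\varepsilon\|_2^2$ is distributed as $\|\varepsilon\|_2^2\chi_d^2$. Also $\|\varepsilon\|_2^2\sim\sigma_{un}^2\chi^2_m$. The law of large numbers yields
$$\|\theta\|_2^2\ge(1-o_p(1))\frac{(\sigma_{un}^2d)^2}{\sigma_{un}^2md}=(\rho-o_p(1))\,\sigma_{un}^2.\qquad∎$$

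### 5.3 Proof of Lemma 3

Let $w$ be feasible with support $S$, and let $s=\operatorname{sign}(w)\in\{-1,0,1\}^N$. Condition 2 gives $u\ne0$. For large $t$, the vector $y=tA^{\mathsf T}u-2\lambda w-\lambda s$ therefore satisfies $w^{\mathsf T}y>0$. The matrix
$$M_0=\frac12\Big(\frac{yy^{\mathsf T}}{w^{\mathsf T}y}+I-\frac{ww^{\mathsf T}}{w^{\mathsf T}w}\Big)$$
is positive definite, and $2M_0w=y$.

For positive definite $M$, let $v(M)$ minimize $x^{\mathsf T}Mx+\lambda\|x\|_2^2+\lambda s^{\mathsf T}x$ over $w+T_S$, and let $g(M)$ be the gradient of this function at $v(M)$. Both are continuous in $M$. By construction, $v(M_0)=w$ and $g(M_0)=tA^{\mathsf T}u$.

The vector $g(M)-g(M_0)$ is orthogonal to $T_S$. It can therefore be written as $A^{\mathsf T}\gamma-z$, where $z$ vanishes on $S$ and $(\gamma,z)$ depends linearly on that vector. For $M$ near $M_0$, we thus have $\operatorname{sign}v(M)=s$, $\|z\|_\infty\le\lambda$, and
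$$2(M+\lambda I)v(M)+(\lambda s+z)=A^{\mathsf T}(\gamma+tu).$$
These are the optimality conditions for the penalized problem in (1) with $\hat\Sigma=M$. Hence $\hat S=S$ whenever $\hat\Sigma$ is near $M_0$. This event has positive probability, because for $m\ge N$ the Wishart density is positive at every positive definite matrix. ∎

### 5.4 Proof of Theorem 1

Choose at most $k$ columns that span the column space of $A$. Put weight one on $\lceil\log n\rceil$ other assets and zero on the remaining ones, and solve $Aw=u$ for the weights of the chosen columns. By Lemma 3, the support $S=S_n$ of this portfolio is a possible active set. It satisfies
$$\log n\le|S|\le\log n+k+1.$$
Condition 2 and (5) give $1/\sigma_S=O(\sqrt{|S|})$, so that
$$\frac{r+r\sigma_S\sqrt{|S|}}{\sigma_S^2}=O(r|S|)\to0.$$
Lemma 1 therefore gives
$$V(\hat w)\le(1+o_p(1))\,\sigma_S^2.\tag{6}$$

Since $|S|/n\to0$, the hypothesis of (i) implies $\sigma_S^2\le(1+o(1))\sigma_{un}^2$. Together with (6), Lemma 2 and $\rho>0$, this proves (i).

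The hypothesis of (ii) implies $\sigma_{1/N}^2\ge(1+\delta)\sigma_S^2$ for some $\delta>0$ and all large $n$. Together with (6), this proves (ii). ∎

### 5.5 Proof of Lemma 4

The remaining proofs use one further published result. For $m\ge N$ and $t>0$, with probability at least $1-2e^{-t^2/2}$, all singular values of an $m\times N$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt m$ (Davidson and Szarek, 2001, Theorem II.13). Hence, with high probability,
$$\big((1-\sqrt\rho)^2-o(1)\big)\Sigma\preceq\hat\Sigma\preceq\big((1+\sqrt\rho)^2+o(1)\big)\Sigma.\tag{7}$$
Let $G$ be the event that $\|\hat w\|_1\le B_0$, $\hat\Sigma\succeq\lambda I$ and $\max_i\hat\Sigma_{ii}\le2K$. By (4), (7) and Condition 4, $P(G)\to1$.

Fix a sign vector $s$ whose support $S$ is a possible active set of size $j>\log n$. Let the columns of $U$ be a Euclidean orthonormal basis of $T_S$. For large $n$ their number $d$ satisfies $j/2\le j-k\le d\le j$. Put $Y=XU$, $Q=Y^{\mathsf T}Y/m$ and $\varepsilon=Xw_S$, and define
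$$\theta=-(Q+\lambda I)^{-1}\big(Y^{\mathsf T}\varepsilon/m+\lambda U^{\mathsf T}(w_S+s/2)\big).$$
If $\operatorname{sign}\hat w=s$, stationarity along $T_S$ gives $\hat w=w_S+U\theta$. If $G$ also occurs, then
$$Q\succeq\lambda I,\qquad\operatorname{tr}Q\le4Kd,\qquad\theta\in\Theta:=\{x:\|w_S+Ux\|_1\le B_0\}.\tag{8}$$
I bound the probability of (8) by a density times a volume. Below, $C$ denotes constants that do not depend on $s$.

*Density.* By (2), given $Y$, the vector $\theta$ is Gaussian with covariance
$$\frac{\sigma_S^2}{m}(Q+\lambda I)^{-1}Q(Q+\lambda I)^{-1}.$$
The first two conditions in (8) depend only on $Y$. They imply $\det(Q+\lambda I)\le2^d\det Q$ and, by the arithmetic–geometric mean inequality, $\det Q\le(4K)^d$. When they hold, the conditional density of $\theta$ is at most
$$\Big(\frac{m}{2\pi\sigma_S^2}\Big)^{d/2}\frac{\det(Q+\lambda I)}{\sqrt{\det Q}}\le\Big(\frac{C\sqrt n}{\sigma_S}\Big)^d.$$

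*Volume.* In the orthogonal complement of $T_S$ in $\mathbb R^S$, which has dimension $j-d\le k$, take a centered cube of side $1/(k\sqrt j)$. Its points have $l_1$ norm at most one. The sum of this cube and $w_S+U\Theta$ thus lies in the $l_1$ ball of radius $B_0+1$ in $\mathbb R^S$. Comparing volumes,
$$\operatorname{vol}\Theta\le(k\sqrt j)^k\,\frac{(2B_0+2)^j}{j!}\le\Big(\frac Cj\Big)^d.$$

Consequently, for some constant $C_1$,
$$P(G,\ \operatorname{sign}\hat w=s)\le\Big(\frac{C_1\sqrt n}{\sigma_Sj}\Big)^d.$$
Take $D=2e^{k+2}C_1$. If $S$ violates (3), the right side is at most $(C_1j/(Dn))^{j-k}$. There are at most $(2en/j)^j$ sign vectors with $j$ nonzero entries. Therefore
$$P\big(G,\ \hat S\text{ violates (3)}\big)\le\Big(\frac{Dn}{C_1}\Big)^k\sum_{j>\log n}e^{-(k+1)j}=O(1/n).\qquad∎$$

### 5.6 Proof of Theorem 2

Let $b$ be the relevant benchmark variance, so that $1/b=O(n^{1/6})$. By Lemma 4, for large $n$ the family $\mathcal S_n$ contains a set $S=S_n$ satisfying (3). Fix one.

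Since $\bar\Delta(b)\le0$, we have $b/\sigma_S^2\ge1-\rho-o(1)$, and hence $\sigma_S^2=O(b)$. By (3),
$$\sigma_S^2|S|=O\big(b\log n+b^{3/4}n^{3/4}\big).$$
The right side is both $O(b^2n^{23/24})$ and $o(bn)$. The first bound and Lemma 1 give
$$V(\hat w)\le\sigma_S^2+o_p(b).$$
The second gives
$$\sigma_S^2\big(1-\Delta(S,b)\big)=b+\sigma_S^2|S|/n=(1+o(1))\,b.$$
In case (i) it follows that $V(\hat w)\le(1+o_p(1))\sigma_{un}^2$, and Lemma 2 completes the proof. In case (ii) it follows that $V(\hat w)\le(1-\delta+o_p(1))\sigma_{1/N}^2$ for some $\delta>0$. ∎

### 5.7 Counterexamples

In both examples $\Sigma=I$, $\lambda$ is a positive constant times $r$, and $\rho\le1/49$ is sufficiently small. By (7), with high probability $\|\hat\Sigma-I\|\le3\sqrt\rho$ in operator norm. Since $\hat V(\hat w_{un})\le\hat V(w_{un})$, this gives
$$V(\hat w_{un})\le\frac{1+3\sqrt\rho}{1-3\sqrt\rho}\,\sigma_{un}^2.\tag{9}$$
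Bounds on random quantities below hold with high probability, and $C$ denotes absolute constants.

**Proof of Proposition 1.** Let $N$ be even. Let $p$ have half of its entries equal to $3/(2N)$ and half equal to $1/(2N)$, so that $\|p\|_1=1$ and $\|p\|_2^2=5/(4N)$. Impose $a^{\mathsf T}w=1$, where
$$a=\frac{\lambda\mathbf 1+2(1+\lambda)p}{\lambda+2(1+\lambda)\|p\|_2^2}.$$
Then $p$ is feasible. Since $N\lambda\to\infty$, we have $a_i\to1$ uniformly, so Condition 2 holds. Also $\sigma_S^2=1/\sum_{i\in S}a_i^2$, and $N\sigma_{un}^2\to1$.

Put $\Omega=(\hat\Sigma-I)/(1+\lambda)$. On the feasible set, the penalized objective divided by $1+\lambda$ equals, up to an additive constant,
$$w^{\mathsf T}\Omega w+\|w-p\|_2^2+\tfrac{\lambda}{1+\lambda}\big(\|w\|_1-\mathbf 1^{\mathsf T}w\big).$$
The last term is convex and nonnegative, and it vanishes on nonnegative vectors. For any feasible $v\ge0$, optimality in the direction $v-\hat w$ therefore gives $(\Omega\hat w+\hat w-p)^{\mathsf T}(\hat w-v)\le0$. By the Cauchy–Schwarz inequality,
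$$\|\hat w-v\|_2\le\|v-p+\Omega\hat w\|_2.\tag{10}$$

*The comparison is reversed.* Taking $v=p$ in (10) and using $\|\Omega\|\le1/2$ gives
$$\|\hat w-p\|_2\le2\|\Omega\|\,\|p\|_2\le7\sqrt{\rho/N}.$$
Thus Condition 4 holds with $B_0=2$, and $NV(\hat w)\ge(\sqrt{5/4}-7\sqrt\rho)^2$. For small $\rho$, (9) now gives $V(\hat w)>V(\hat w_{un})$.

*Few weights vanish.* Let $x=p/\|p\|_2$ and $e=Xx$. Since $X(I-xx^{\mathsf T})$ is independent of $e$, there is a standard Gaussian vector $g\in\mathbb R^N$, on an enlarged probability space, such that
$$(\hat\Sigma-I)x=\Big(\frac{\|e\|_2^2}{m}-1\Big)x+\frac{\|e\|_2}{m}(I-xx^{\mathsf T})g.$$
Hence $\|\Omega p-z\|_2=o_p(N^{-1/2})$, where $z=\|p\|_2\,g/\sqrt n$. Define $\bar z_i=z_i\mathbb 1\{|z_i|\le1/(4N)\}$. By the law of large numbers,
$$N\|z-\bar z\|_2^2\le\frac{16}{N}\sum_i(Nz_i)^4\ \xrightarrow{\ p\ }\ 75\rho^2.$$
Moreover $a^{\mathsf T}\bar z=o_p(1)$, since it has mean zero and variance $O(1/N)$. The portfolio
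$$v=\frac{p-\bar z}{1-a^{\mathsf T}\bar z}$$
is therefore feasible, has all entries at least $1/(5N)$, and satisfies $\|v-p+\bar z\|_2=o_p(N^{-1/2})$. By (10),
$$\|\hat w-v\|_2\le\|z-\bar z\|_2+\|\Omega\|\,\|\hat w-p\|_2+o_p(N^{-1/2})\le C\rho/\sqrt N.$$
Each zero of $\hat w$ contributes at least $1/(25N^2)$ to $\|\hat w-v\|_2^2$. So $\hat w$ has at most $C\rho^2N$ zeros.

*MRPV holds.* Let $\mathcal S_n$ consist of the possible active sets with $|S|\ge(1-C\rho^2)N$. Then $P(\hat S\in\mathcal S_n)\to1$, and for small $\rho$,
$$\bar\Delta(\sigma_{un}^2)\le C\rho^2-\rho(1-C\rho^2)<0.\qquad∎$$

**The normalization in Condition 2 cannot be omitted.** Put $t=1/n$ and impose
$$w_1=t,\qquad 2w_2+w_3+\dots+w_N=t.$$
For every possible active set, $t^2\le\sigma_{un}^2\le\sigma_S^2\le t^2\big(1+1/(|S|-1)\big)$. The MRPV hypothesis of Theorem 1(i) therefore holds.

Comparing $\hat w$ with $(t,t/2,0,\dots,0)$ in (1), and using $t=o(\lambda)$, gives $\|\hat w\|_1\le(3/2+o_p(1))t$. In particular, Condition 4 holds. On the other hand, the constraints give
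$$\|\hat w\|_1\ge t+|\hat w_2|+|t-2\hat w_2|\ge\tfrac32t+|\hat w_2-t/2|.$$
Thus $\hat w_2/t\to1/2$ in probability. Since $\sigma_{un}^2/t^2\to1$, we obtain $V(\hat w)\ge(5/4-o_p(1))\sigma_{un}^2$. For small $\rho$, (9) shows that $V(\hat w)>V(\hat w_{un})$ with high probability. ∎
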